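# UNIFORMITY AND ALIGNMENT CHARACTERIZE ROBUST MULTI-MODAL EMBEDDINGS, UP TO A POLYNOMIAL IN THE GALLERY SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal robust embedding (ORE) maximizes the average margin of cross-modal retrieval. For a few freely placed, perfectly matched pairs, it is known to be an aligned simplex. We study it for an arbitrary distribution of pairs, with atomless marginals and unrestricted encoders. We prove that every embedding can be replaced by one in which both modalities are *exactly uniform* on a sphere of dimension $O(\epsilon^{-2}\log N)$. Its margins in a gallery of $N\ge1/\epsilon$ items fall short of the original margins in a gallery of $N^{\mathrm{poly}(1/\epsilon)}$ items by at most $\epsilon$ on average. A polynomial change of gallery size is unavoidable: on some data, closing the modality gap costs almost half of the optimal margin. We then bound the margin of every local minimum of the population EMMUA loss, with alignment weight $\lambda$ and temperature $\tau$. As $N$ grows with $\log N\ll1/\tau\ll d$, local minima are asymptotically optimally robust for every fixed distribution if $\lambda\tau$ is a constant below one. If $\lambda\tau>1$, the global minima collapse on some distributions that admit a positive margin.

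## 1 INTRODUCTION

Multi-modal models such as CLIP (Radford et al., 2021) retrieve by nearest neighbor search on a sphere. A retrieval survives perturbation of the embeddings when the true match beats the hardest negative by a large margin. Trained models have small margins, and this has been linked to the *modality gap*, the separation of the two modalities on the sphere (Liang et al., 2022; Chowers et al., 2026).

Anonymous (2026) defined the optimal robust embedding (ORE) as the maximizer of the average margin. They proposed to reach it with the Explicit Multi-Modal Uniformity and Alignment (EMMUA) loss of Yin et al. (2026), which spreads each modality over the sphere and pulls true pairs together. For $N\le d+1$ free pairs, they proved that the ORE and the minimizer of this loss are the same simplex. They left open the case of large $N$, the choice of the weight $\lambda$, and whether the method costs accuracy.

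These questions concern data. When every vector can be placed freely in high dimension, a random aligned code already has an excellent margin, although it says nothing about an unseen pair. With real data, captions are noisy, one image fits many captions, and perfect alignment is impossible. Uniformity is then a serious constraint. It forces an encoder to spread out tight clusters and to give two very different modalities the same distribution. *Can it rule out margins that another geometry would have achieved?*

We answer this question for every distribution of pairs with atomless marginals and for unrestricted encoders, up to a polynomial in the gallery size.

- **Every robust embedding can be made exactly uniform** (Theorem 3.2). Margins are preserved pair by pair, up to a small average error, if the gallery shrinks polynomially. So the optimal margin among $N$ items and the best alignment of uniform embeddings in dimension of order $\log N$ determine each other, up to a small additive error and a rescaling of $\log N$.
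- **The gallery must shrink** (Theorem 3.4). When a caption describes only part of an image, a modality gap can almost double the margin at a given gallery size.
- **Local minima of EMMUA are robust** (Theorems 3.5 and 3.6). For large $N$ and $\log N\ll1/\tau\ll d$, they come within $\lambda\tau+\epsilon$ of the optimal margin for a polynomially larger gallery. In this regime, the threshold for asymptotic optimality on all fixed distributions is $\lambda\tau=1$.

## 2 RELATED WORKS

Optimal geometries are mostly known for free vectors. The simplex is optimal for $N\le d+1$ (Lu & Steinerberger, 2022; Anonymous, 2026), and worst-case margins have been determined for $N\le2d$ (Jiang et al., 2024; Alcala et al., 2026). Wang & Isola (2020) showed that perfectly aligned and uniform encoders, when they exist, minimize the limiting contrastive loss. We make no such existence assumption.

The closest general result is that of Bangachev et al. (2026). For any relevance matrix, they show that a nearly optimal worst-case margin is attained in logarithmic dimension. Their proof uses random projections (Johnson & Lindenstrauss, 1984), which retain clusters and gaps. Projections become approximately Gaussian only under assumptions on the input distribution (Diaconis & Freedman, 1984; Reeves, 2017). We prescribe both output distributions exactly, for any input embedding.

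Uniform or Gaussian marginals have been imposed in similarity search (Sablayrolles et al., 2019), correlation analysis (Painsky & Tishby, 2018) and self-supervised learning (Balestriero & LeCun, 2025). We know of no earlier bound on what this costs in retrieval margin for general data. On the negative side, Jiang et al. (2023) showed that exact pairwise alignment can lose predictive information, and Schrodi et al. (2025) traced the gap to information imbalance. Theorem 3.4 shows that under imbalance, equal marginals alone have a cost.

Our proofs borrow several ideas. Decomposing a distribution by a noisy Gaussian observation is stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022), and the tail bound for its residual follows Guo et al. (2011). Our potential argument is of the kind used in correlation rounding (Barak et al., 2011). Recentering data until it looks random appears in Andoni & Razenshteyn (2015). Sequential quantile transforms are due to Rosenblatt (1952) and also underlie posterior matching (Shayevitz & Feder, 2011). The treatment of local minima adapts Mei et al. (2017).

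## 3 THEORY

### 3.1 PRELIMINARIES

Let $(a,b)\sim P$ be a pair of inputs with values in standard Borel spaces. **Throughout, we assume that both marginals of $P$ are atomless.** This can always be arranged by appending an independent random seed to each input.

An *embedding* is a pair of measurable maps $(f,g)$ into a unit sphere $\mathbb S^{d-1}$ of any finite dimension. We write $x=f(a)$ and $y=g(b)$. The embedding is *gap-free* if $x$ and $y$ have the same law, and *uniform* if both are uniform on the sphere.

Let $(a_j,b_j)_{j\ge1}$ be independent pairs from $P$, with $(a_1,b_1)=(a,b)$ and with embeddings $(x_j,y_j)$. The letter $C$ denotes universal constants, logarithms are natural, and non-integer gallery sizes are rounded up.

**Definition 3.1.** For a gallery of size $N\ge2$, the **retrieval margin** is

$$\mathrm{margin}_N(f,g)=\langle x,y\rangle-\max_{2\le j\le N}\langle x,y_j\rangle .\tag{1}$$

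Let $R_N(f,g)$ be its expectation. The **optimal margin** and the **optimal uniform alignment** are

$$\mathrm{ORE}(N)=\sup_{\text{all embeddings}}R_N(f,g),\qquad \mathrm{UA}(d)=\sup_{\text{uniform embeddings in }\mathbb S^{d-1}}\mathbb E\langle x,y\rangle .$$

Thus $R_N$ is the average margin of Anonymous (2026), evaluated on $N$ fresh pairs. The function $\mathrm{ORE}$ is nonnegative and nonincreasing. The definition of $\mathrm{UA}$ involves no negatives and no gallery.

The expected EMMUA loss on batches of size $N$ is

$$\mathcal L=\lambda\,\mathbb E\|x-y\|^2+\frac12\mathbb E\log\sum_{j=2}^Ne^{-\|x-x_j\|^2/\tau}+\frac12\mathbb E\log\sum_{j=2}^Ne^{-\|y-y_j\|^2/\tau}.\tag{2}$$

### 3.2 KNOWN RESULTS ON UNIFORM EMBEDDINGS

A coordinate of a uniform point on $\mathbb S^{d-1}$ has moment generating function at most $e^{s^2/2d}$. By the usual maximal inequality, every uniform embedding satisfies

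$$\mathbb E\Big(\max_{2\le j\le N}\langle x,y_j\rangle\Big)_+\le\sqrt{2\log N/d}.\tag{3}$$

So uniformity and alignment imply robustness when $d\gg\log N$. Our main result is the converse.

### 3.3 EVERY ROBUST EMBEDDING CAN BE MADE UNIFORM

**Theorem 3.2.** *For every $P$, every embedding $(f,g)$, all integers $M,d\ge2$ and every $\delta\in(0,\frac12]$, there is a uniform embedding $(F,G)$ in $\mathbb S^{d-1}$ such that*

$$\mathbb E\big(\mathrm{margin}_M(f,g)-\langle F(a),G(b)\rangle\big)_+\le\delta+C\sqrt{\Big(\frac1d+\frac d{\log M}\Big)\log\frac1\delta}.\tag{4}$$

*Consequently, for all $N\ge2$,*

$$\mathrm{UA}(d)-\sqrt{\frac{2\log N}d}\ \le\ \mathrm{ORE}(N)\ \le\ \mathrm{UA}(d)+\delta+C\sqrt{\Big(\frac1d+\frac d{\log N}\Big)\log\frac1\delta}.\tag{5}$$

The error depends neither on the data nor on the dimension of $(f,g)$.

*Proof Sketch.* Split $y$ into the part predictable from a noisy observation carrying about $\log M$ bits, and a residual. Some negative in the gallery scores as well as the predictable part, so the margin comes from the residual. That residual is nearly orthogonal to every vector computed from far fewer than $\log M$ bits.

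Now build the new coordinates one at a time. Each modality subtracts what its previous coordinates reveal, projects the rest on a shared random direction, and applies a quantile correction that makes the result exactly Gaussian. A large correction is needed only when the new coordinate reveals much of the remaining variance. The total squared correction is therefore bounded independently of $d$. The subtracted parts carry only about $d$ bits, so they hardly change the inner product. See Sections A.1–A.3. □

**Corollary 3.3.** *There are universal constants $C_1,C_2$ such that the following holds. Let $\epsilon\in(0,\frac12]$, $N\ge1/\epsilon$ and $M\ge N^{C_2\epsilon^{-4}\log(1/\epsilon)}$. For every embedding $(f,g)$, there is a uniform embedding $(F,G)$ in dimension $d=\lceil C_1\epsilon^{-2}\log N\rceil$ with*

$$\mathbb E\big(\mathrm{margin}_M(f,g)-\mathrm{margin}_N(F,G)\big)_+\le\epsilon .$$

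*In particular, for every $\gamma$,*

$$\Pr\big[\mathrm{margin}_N(F,G)>\gamma-\sqrt\epsilon\big]\ge\Pr\big[\mathrm{margin}_M(f,g)>\gamma\big]-\sqrt\epsilon .$$

*Proof.* Take $\delta=\epsilon/4$, so that $\log(1/\delta)\le3\log(1/\epsilon)\le3\log N$. Add (3) and (4), choose $C_1$ large, and then choose $C_2$ large. The last claim is Markov's inequality. □

A margin $\gamma$ certifies a retrieval against query perturbations of norm below $\gamma/2$ (Anonymous, 2026). The corollary therefore preserves the whole curve of certified accuracy against radius.

### 3.4 THE GALLERY MUST SHRINK

Consider the following model of information imbalance. An image $b$ shows $k$ attributes, drawn independently and uniformly from a vocabulary of size $V$. Its caption $a$ names one of the $k$, chosen uniformly. Each input also carries an independent seed.

**Theorem 3.4.** *Fix $k\ge2$ and $\alpha\in(0,1]$, and let $V=M^2$. As $M\to\infty$, we have $\mathrm{ORE}(M)\ge1/\sqrt k-o(1)$. In contrast, uniformly over all gap-free embeddings in all dimensions and all $N\ge M^\alpha$,*

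$$R_N\le\frac1{2\sqrt k}+\frac8{\alpha k}+o(1).$$

The proof is in Section A.4. For large $k$, closing the gap costs almost half of the margin, even after the gallery shrinks from $M$ to $M^\alpha$. Taking $\alpha=32/\sqrt k$ and $\epsilon=1/(5\sqrt k)$ shows that the exponent in Corollary 3.3 must be at least of order $1/\epsilon$. This remains true if uniformity is relaxed to equal marginals.

### 3.5 LOCAL MINIMA OF EMMUA ARE ROBUST

Call an embedding in $\mathbb S^{d-1}$ *trained* if it is a local minimum of (2) in the supremum norm, or if its loss is within $1$ of the infimum in that dimension. The second option ensures that trained embeddings exist.

**Theorem 3.5.** *For every $\epsilon>0$ and $\kappa\in(0,1)$ there is $Q=Q(\epsilon,\kappa)$ such that the following holds. Suppose that*

$$\lambda\tau=\kappa,\qquad N\ge2^Q,\qquad Q\log N\le1/\tau\le d/Q .$$

*Let $P$ be arbitrary, and put $\Delta=\mathrm{ORE}(N^{1/Q})-\mathrm{ORE}(N^Q)$. Then every trained embedding satisfies*

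$$R_N\ge\mathrm{ORE}(N^Q)-\epsilon-\min\Big\{\kappa,\ 2\sqrt{\tfrac{\kappa\Delta}{1-\kappa}}\Big\},\qquad\|\mathbb Ex-\mathbb Ey\|\le\epsilon+2\sqrt{\tfrac{\kappa\Delta}{1-\kappa}}.$$

*Proof Sketch.* In high dimension, a local minimum has nearly as low a loss as any competitor. Theorem 3.2 supplies a competitor that is both uniform and well aligned. Finally, separation within one modality limits the hardest negatives from the other. See Section A.5. □

The extra error is small in two cases: for any data when $\kappa$ is small, and for any $\kappa<1$ when the optimal margin varies slowly with the gallery size. The second case gives a sharp threshold.

**Theorem 3.6.** *Fix $\kappa=\lambda\tau>0$.*

1. *Suppose $\kappa<1$. Fix any $P$, and let $N\to\infty$ with $\tau\log N\to0$ and $\tau d\to\infty$. Then every sequence of trained embeddings satisfies $R_N-\mathrm{ORE}(N)\to0$ and $\|\mathbb Ex-\mathbb Ey\|\to0$.*
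2. *Suppose $\kappa>1$. Then there is a $P$ with $\inf_N\mathrm{ORE}(N)>0$ for which, at every $N$, $d$ and $\tau$, the global minima of (2) are exactly the embeddings that send almost all inputs to one point.*

The proof is in Section A.6. The setting $\lambda=1/(1.2\tau)$ used by Anonymous (2026) lies just below this threshold.

## 4 LIMITATIONS AND EXTENSIONS

We have not determined the best exponent in Corollary 3.3. It lies between order $\epsilon^{-1}$ and order $\epsilon^{-4}\log(1/\epsilon)$. Our constants are too large to give numerical guarantees at practical gallery sizes, and we report no experiments.

We treat population losses and unrestricted encoders. Finite samples, network parametrizations, convergence time and perturbations of the inputs are outside our analysis. Theorem 3.6 leaves the case $\lambda\tau=1$ open.

The limit of $\mathrm{ORE}(N)$ is positive for data that share unboundedly much information, such as the example in Section A.6. It is zero when $P$ has a density with respect to the product of its marginals. For such data, the informative statements are the finite-size ones: Theorem 3.2, Corollary 3.3 and Theorem 3.5.

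## 5 DISCUSSION

Uniformity and alignment were known to be sufficient for robust retrieval. We have shown that they also lose no generality, up to a small error and a polynomial in the gallery size. Whatever robust embedding the data admit, they admit an exactly uniform one of logarithmic dimension.

This also reconciles two views of the modality gap. At a given gallery size, a gap can increase the margin. A gap-free embedding can nearly match that margin in a polynomially smaller gallery.

## A THEOREM PROOFS

We write $[r]=r/\max(1,\|r\|)$ for the projection of $r$ onto the unit ball, and $I$ for mutual information. We use three published facts.

**(F1)** (Payaró & Palomar, 2009; Eldan, 2020.) Let $y$ be a bounded random vector, let $Z$ be an independent standard Gaussian vector, and let $\Sigma_t=\mathrm{Cov}(y\mid y+Z/\sqrt t)$. Then $\frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\|\Sigma_t\|_F^2$.

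**(F2)** (Peyre, 2018, Theorem 1, for the Gaussian measure.) Let $\gamma_1=\mathcal N(0,1)$, with orthonormal Hermite polynomials $H_n$. If a law $p$ has a density in $L^2(\gamma_1)$, then

$$W_2^2(p,\gamma_1)\le4\|p-\gamma_1\|^2_{\dot H^{-1}(\gamma_1)}=4\sum_{n\ge1}\frac1n\Big(\int H_n\,dp\Big)^2 .$$

**(F3)** (The Donsker–Varadhan inequality.) For bounded $\phi$, we have $\mathbb E\phi(w,v)\le I(w;v)+\log\mathbb Ee^{\phi(w,\tilde v)}$, where $\tilde v$ is a copy of $v$ independent of $w$.

### A.1 Removing the Predictable Part

**Lemma A.1.** *Let $\nu$ be a law on the unit sphere. Let $x$ be a random unit vector and $\ell$ a random probability density with respect to $\nu$, with $\mathbb E\int\ell^2d\nu\le\chi$. Let $y_2,\dots,y_M$ be i.i.d. from $\nu$ and independent of $(x,\ell)$. Then $\bar y=\int z\,\ell(z)\,d\nu(z)$ satisfies*

$$\mathbb E\Big(\langle x,\bar y\rangle-\max_j\langle x,y_j\rangle\Big)_+\le2\sqrt{\chi/M}.$$

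*Proof.* Let $B=\{z:\langle x,z\rangle>\max_j\langle x,y_j\rangle\}$. The quantity inside the expectation is at most

$$2\int_B\ell\,d\nu\le2\Big(\int\ell^2d\nu\Big)^{1/2}\nu(B)^{1/2}.$$

Now $\mathbb E\nu(B)$ is the probability that a fresh draw strictly beats $M-1$ others. By exchangeability this is at most $1/M$. Apply Cauchy–Schwarz. □

**Lemma A.2.** *Let $z$ lie in the unit ball, with mean $m$ and covariance $\Sigma$, and let $r=z-m$. Then $\mathbb E\|r-[r]\|\le\frac12\|\Sigma\|_{\mathrm{op}}$.*

*Proof.* If $m=0$, then $r=[r]$. Otherwise, $\|r+m\|\le1$ gives

$$\|r\|-1\le\frac{\|r\|^2-1}2\le-\langle r,m\rangle-\frac{\|m\|^2}2\le\frac{\langle r,m\rangle^2}{2\|m\|^2}.$$

Since $\|r-[r]\|=(\|r\|-1)_+$, the claim follows by taking expectations. □

**Lemma A.3.** *Let $y\sim\nu$ be a random unit vector, let $Z$ be an independent standard Gaussian vector, and let $T>0$. There is $t\in[T/2,T]$ such that*

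$$Y=y+Z/\sqrt t,\qquad\bar y=\mathbb E[y\mid Y],\qquad v=[y-\bar y]$$

*have the following properties.*

1. *The density $\ell$ of the law of $y$ given $Y$ satisfies $\mathbb E\int\ell^2d\nu\le e^{4T}$.*
2. $\mathbb E\|y-\bar y-v\|\le T^{-1/2}$.
3. *$\mathbb E\exp(T\langle w,v\rangle^2/32)\le\sqrt2$ for every fixed $w$ with $\|w\|\le1$.*

*Proof.* Since $0\le\mathbb E\operatorname{tr}\Sigma_t\le1$, (F1) gives a $t\in[T/2,T]$ with $\mathbb E\|\Sigma_t\|_F^2\le2/T$. Lemma A.2, applied conditionally on $Y$, proves part 2.

For part 1, let $\mu=\mathbb Ey$. By Bayes' rule and Jensen's inequality,

$$\ell(z)=\frac{e^{t\langle Y,z\rangle}}{\int e^{t\langle Y,z'\rangle}d\nu(z')}\le e^{t\langle Y,z-\mu\rangle}.$$

Integrating over $Z$ gives

$$\mathbb E\int\ell^2d\nu=\mathbb E\ell(y)\le\mathbb E\exp\big(t\langle y,y-\mu\rangle+\tfrac t2\|y-\mu\|^2\big)\le e^{4t}.$$

For part 3, let $\bar Z=\mathbb E[Z\mid Y]$, so that $y-\bar y=(\bar Z-Z)/\sqrt t$. The vector $v$ is $y-\bar y$ times a scalar in $[0,1]$. Hence

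$$\exp\big(t\langle w,v\rangle^2/16\big)\le\tfrac12e^{\langle w,Z\rangle^2/4}+\tfrac12e^{\langle w,\bar Z\rangle^2/4}.$$

The first exponential on the right has mean at most $\sqrt2$. By Jensen's inequality, so does the second. Finally, $t/16\ge T/32$. □

### A.2 Making a Distribution Exactly Gaussian

Let $z$ be any random vector in the unit ball of $\mathbb R^D$. For $\delta\in(0,\frac12]$, put $\theta=\sqrt{1-\delta}$ and $L=\log(1/\delta)$. Draw $\xi_1,\dots,\xi_d\sim\mathcal N(0,I_D)$ and $\zeta_1,\dots,\zeta_d\sim\mathcal N(0,1)$, independently of each other and of $z$.

Let $\mathcal F_0$ be trivial and $m_0=\mathbb Ez$. For $k=1,\dots,d$, define

$$\begin{aligned}u_k&=[z-m_{k-1}],&O_k&=\theta\langle\xi_k,u_k\rangle+\sqrt{1-\theta^2\|u_k\|^2}\;\zeta_k,\\ \mathcal F_k&=\sigma(\xi_i,O_i:i\le k),&m_k&=\mathbb E[z\mid\mathcal F_k].\end{aligned}\tag{6}$$

Let $\Psi_k$ be the conditional distribution function of $O_k$ given $(\mathcal F_{k-1},\xi_k)$, and let $\Phi$ be the standard normal one. Set $\Gamma_k=\Phi^{-1}(\Psi_k(O_k))$.

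**Lemma A.4.** *The construction has the following properties.*

1. *$\Gamma=(\Gamma_1,\dots,\Gamma_d)$ is standard Gaussian and independent of $\xi=(\xi_1,\dots,\xi_d)$.*
2. $I(z;\mathcal F_d)\le dL/2$.
3. $\frac1d\sum_k\mathbb E\|z-m_{k-1}-u_k\|\le\sqrt{6/d}$.
4. $\mathbb E\|\Gamma-O\|^2\le24L$.

*Proof.* **Parts 1 and 2.** Given $(\mathcal F_{k-1},\xi_k)$, the law of $O_k$ is a mixture of Gaussians with means bounded by $\|\xi_k\|$ and variances in $[\delta,1]$. It therefore has a positive density in $L^2(\gamma_1)$, and $\Gamma_k$ is conditionally standard normal. The later directions $\xi_{k+1},\dots,\xi_d$ are independent of everything up to step $k$. So $\Gamma_k$ is also standard normal given $(\mathcal F_{k-1},\xi)$. Since $\Gamma_1,\dots,\Gamma_{k-1}$ are $\mathcal F_{k-1}$-measurable, part 1 follows.

Given $(z,\mathcal F_{k-1})$, the variable $O_k$ is standard normal. Given also $\xi_k$, it is normal with variance at least $\delta$. Comparing differential entropies gives $I(z;O_k\mid\mathcal F_{k-1},\xi_k)\le L/2$. Also $I(z;\xi_k\mid\mathcal F_{k-1})=0$. The chain rule proves part 2.

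**The potential.** In the computations for a single step, all expectations are conditional on $\mathcal F_{k-1}$. Write

$$r=z-m_{k-1},\qquad u=[r],\qquad\Sigma=\mathbb E\,rr^T,\qquad S_k=\mathbb E\,ru^T.$$

The matrix $S_k$ is symmetric. Since $\|r\|\le2$, it satisfies $S_k\succeq\mathbb E\,uu^T$ and $S_k\succeq\Sigma/2$.

The vector $W=O_kS_k\xi_k$ is $\mathcal F_k$-measurable. Therefore

$$\mathbb E\langle m_k-m_{k-1},W\rangle=\mathbb E\langle r,W\rangle=\theta\,\mathbb E\,r^TS_ku=\theta\|S_k\|_F^2.$$

Moreover,

$$\mathbb E\|W\|^2\le(\mathbb EO_k^4)^{1/2}(\mathbb E\|S_k\xi_k\|^4)^{1/2}\le3\|S_k\|_F^2.$$

Cauchy–Schwarz and $\theta^2\ge\frac12$ give $\mathbb E\|m_k-m_{k-1}\|^2\ge\|S_k\|_F^2/6$. The martingale $(m_k)$ stays in the unit ball, so unconditionally

$$\sum_{k=1}^d\mathbb E\|S_k\|_F^2\le6.\tag{7}$$

**Part 3.** Conditionally on $\mathcal F_{k-1}$, Lemma A.2 gives

$$\mathbb E\|r-u\|\le\|S_k\|_F.\tag{8}$$

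Average over $k$, and use (7) and Cauchy–Schwarz.

**Part 4.** Condition on $\mathcal F_{k-1}$ again, and let $\tilde u$ be an independent copy of $u$. Since $\mathbb Er=0$, (8) gives $\mathbb E\langle u,\tilde u\rangle=\|\mathbb Eu\|^2\le\|S_k\|_F^2$. For $n\ge2$,

$$\mathbb E\langle u,\tilde u\rangle^n\le\mathbb E\langle u,\tilde u\rangle^2=\|\mathbb E\,uu^T\|_F^2\le\|S_k\|_F^2 .$$

Build $\tilde O$ as in (6) from $\tilde u$, the same $\xi_k$ and a fresh $\zeta$. Given $(u,\tilde u)$, the pair $(O_k,\tilde O)$ is jointly normal, with standard marginals and correlation $\theta^2\langle u,\tilde u\rangle$. Given $\xi_k$, its two entries are i.i.d. Hence, for all $n\ge1$,

$$\mathbb E\big(\mathbb E[H_n(O_k)\mid\xi_k]\big)^2=\mathbb E\,H_n(O_k)H_n(\tilde O)=\theta^{2n}\,\mathbb E\langle u,\tilde u\rangle^n\le\theta^{2n}\|S_k\|_F^2 .$$

The monotone map $\Phi^{-1}\circ\Psi_k$ is an optimal transport. By (F2),

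$$\mathbb E(\Gamma_k-O_k)^2\le4\|S_k\|_F^2\sum_{n\ge1}\frac{\theta^{2n}}n=4L\|S_k\|_F^2 .$$

Summing over $k$ and using (7) proves part 4. □

### A.3 Proof of Theorem 3.2

Apply Lemma A.3 to $y$ with $T=\frac18\log M$, obtaining $\bar y$ and $v$. Run the construction (6) twice, once with $z=x$ and once with $z=v$. Mark the objects of the second run with primes. The two runs share $\xi$ and use independent noises $\zeta,\zeta'$. The variables $Z,\xi,\zeta,\zeta'$ are independent of each other and of the data.

**Step 1: the residual carries the margin.** Lemma A.1 with $\chi=e^{4T}=\sqrt M$, together with Lemma A.3(2), gives

$$\mathbb E\big(\mathrm{margin}_M-\langle x,v\rangle\big)_+\le2M^{-1/4}+T^{-1/2}.\tag{9}$$

**Step 2: recentering preserves the inner product.** The $\sigma$-field $\mathcal F_d$ is generated from $x$ and from noise independent of $(x,v)$. By data processing, $I(v;\mathcal F_d)\le I(x;\mathcal F_d)\le dL/2$. Lemma A.4(2) also gives $I(v;\mathcal F'_d)\le dL/2$.

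Let $w$ be any vector in the unit ball that is measurable with respect to $\mathcal F_d$, or with respect to $\mathcal F_d'$. By (F3) and Lemma A.3(3),

$$\mathbb E\langle w,v\rangle^2\le\eta^2,\qquad\text{where }\eta^2=16(dL+1)/T .$$

Taking $w=m_k$ gives $\mathbb E|\langle m_k,v\rangle|\le\eta$. Next take $w=m'_k/\|m'_k\|$, with $w=0$ if $m_k'=0$. Then $\|m'_k\|=\mathbb E[\langle w,v\rangle\mid\mathcal F'_k]$, so $\mathbb E\|m'_k\|^2\le\eta^2$. Now

$$\langle x,v\rangle-\langle x-m_k,v-m'_k\rangle=\langle m_k,v\rangle+\langle x-m_k,m'_k\rangle .$$

Since $\mathbb E\|x-m_k\|^2\le1$, this difference has mean absolute value at most $2\eta$. Both residuals have norm at most $2$, so Lemma A.4(3) yields

$$\mathbb E\Big|\langle x,v\rangle-\frac1d\sum_{k=1}^d\langle u_k,u'_k\rangle\Big|\le2\eta+3\sqrt{6/d}.\tag{10}$$

**Step 3: the projections concentrate.** Condition on $x$, $v$ and all the noise used by both runs before step $k$. Then $(O_k,O'_k)$ is jointly normal, with standard marginals and correlation $\theta^2\langle u_k,u'_k\rangle$. The variables $O_kO'_k-\theta^2\langle u_k,u'_k\rangle$ are thus martingale differences with variance at most $2$. It follows that

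$$\mathbb E\Big|\frac1d\langle O,O'\rangle-\frac1d\sum_{k=1}^d\langle u_k,u'_k\rangle\Big|\le\delta+\sqrt{2/d}.\tag{11}$$

**Step 4: passing to the sphere.** Let $X=\Gamma/\|\Gamma\|$ and $X'=\Gamma'/\|\Gamma'\|$. We have

$$\mathbb E\|X-\Gamma/\sqrt d\|^2\le\mathbb E(\|\Gamma\|^2/d-1)^2=2/d.$$

By Lemma A.4(4), the $L^2$ distance from $X$ to $O/\sqrt d$ is at most $\sqrt{2/d}+\sqrt{24L/d}$. The same holds for $X'$ and $O'/\sqrt d$. All four vectors have $L^2$ norm one, so

$$\mathbb E\big|\langle X,X'\rangle-\tfrac1d\langle O,O'\rangle\big|\le2\sqrt{2/d}+2\sqrt{24L/d}.\tag{12}$$

Adding (9)–(12), and using $L\ge\log2$, bounds $\mathbb E(\mathrm{margin}_M-\langle X,X'\rangle)_+$ by the right side of (4).

**Step 5: removing the randomness.** By Lemma A.4(1), both $X$ and $X'$ are uniform conditionally on almost every $\xi$. Fix such a $\xi$ whose conditional error is at most the average error. Now $X$ is a function of $(a,\zeta)$, and $X'$ is a function of $(b,Z,\zeta')$.

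For $p\in\mathbb S^{d-1}$, define

$$c(a,p)=\mathbb E\big[(\mathrm{margin}_M-\langle p,X'\rangle)_+\mid a\big].$$

The error equals $\mathbb Ec(a,X)$. The functions $c(a,\cdot)$ are uniformly bounded and $1$-Lipschitz. So the input space splits into finitely many measurable cells, on each of which these functions differ by at most $1/d$ in supremum norm.

The law of $a$ is atomless. On each cell of positive mass, we can therefore choose a measurable $F$ such that $F(a)$ and $X$ have the same law conditionally on that cell. Then $F(a)$ is exactly uniform, and $\mathbb Ec(a,F(a))\le\mathbb Ec(a,X)+2/d$.

With $F$ fixed, the same argument replaces $X'$ by a uniform $G(b)$ at a further cost of $2/d$. This proves (4).

The upper bound in (5) follows from (4) with $M=N$, by taking the supremum over $(f,g)$. The lower bound follows from (3). □

### A.4 Proof of Theorem 3.4

Let the attributes be $c_1,\dots,c_k\in\{1,\dots,V\}$. The caption names $c=c_J$, where $J$ is uniform and independent of $b$.

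**With a gap.** Take $x=e_c$, and let $y$ be the normalization of $\sum_ie_{c_i}$. With probability at least $1-(k^2+Mk)/V$, the attributes are distinct and no negative contains $c$. The margin is then $1/\sqrt k$.

**Without a gap.** Suppose that $x$ and $y$ have the same law. Put $u(c)=\mathbb E[x\mid c]$ and $q=\mathbb E\|u(c)\|^2$. Averaging over the seed of the caption, Jensen's inequality gives

$$R_N\le\mathbb E\langle u(c),y\rangle-\mathbb EH,\qquad\text{where }H=\max_{2\le j\le N}\langle u(c),y_j\rangle .\tag{13}$$

Using $y$ and independent noise, draw a label $U$ such that $(y,U)$ has the law of $(x,c)$. Then $\mathbb E[y\mid U]=u(U)$. The vector $y^\perp=y-u(U)$ has mean zero, and $\mathbb E\|y^\perp\|^2=1-q$. Since $J$ is independent of $(b,U)$,

$$\mathbb E\langle u(c),y^\perp\rangle=\mathbb E\Big\langle\frac1k\sum_{i=1}^k\big(u(c_i)-\mathbb Ex\big),y^\perp\Big\rangle\le\sqrt{\frac{q(1-q)}k}\le\frac1{2\sqrt k}.\tag{14}$$

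It remains to show that the negatives match the contribution of $u(U)$. Given $U$, draw $y^*$ from the conditional law of $y$, independently of everything else. Then

$$\mathbb E\langle u(c),u(U)\rangle-\mathbb EH\le2\Pr\big[\langle u(c),y^*\rangle>H\big].\tag{15}$$

Let $\Lambda=M^{\alpha/2}=V^{\alpha/4}$. For each label $l$, define

$$B_l=\{i:\Pr[c=i\mid U=l]>\Lambda/V\},$$

so that $|B_l|\le V/\Lambda$. On the event $c\notin B_U$, the joint law of $c$ and $(U,y^*)$ is at most $\Lambda$ times the product of their laws. Under that product, $y^*$ is exchangeable with the negatives. The probability in (15) is therefore at most $\Lambda/N+\Pr[c\in B_U]$, and $\Lambda/N\to0$.

Let $j=\lfloor4/\alpha\rfloor+1$. The probability that some $B_l$ contains $c_i$ for at least $j$ indices $i$ is at most $V2^k\Lambda^{-j}$, which tends to zero. Hence

$$\Pr[c\in B_U]=\frac1k\,\mathbb E\,\#\{i:c_i\in B_U\}\le\frac4{\alpha k}+o(1).$$

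Combining this with (13)–(15) proves the theorem. None of the $o(1)$ terms depends on the embedding. □

### A.5 Proof of Theorem 3.5

Let $\beta=2/\tau$ and $s=\mathbb E\langle x,y\rangle$. Define

$$U_x=\frac1\beta\,\mathbb E\log\sum_{j=2}^Ne^{\beta\langle x,x_j\rangle},\qquad h_x=\mathbb E\max_{2\le j\le N}\langle x,x_j\rangle,$$

and define $U_y,h_y$ in the same way. Put $h=(h_x+h_y)/2$. Then $\mathcal L=\beta(\kappa-1)+\beta\mathcal J$, where

$$\mathcal J=-\kappa s+\tfrac12(U_x+U_y).$$

For $x$, and likewise for $y$, we have

$$\|\mathbb Ex\|^2\le h_x\le U_x\le h_x+\frac{\log N}\beta .\tag{16}$$

The first lemma uses the random perturbation of Mei et al. (2017).

**Lemma A.5.** *Let $\kappa\le1$, and let $(f,g)$ be a local minimum in $\mathbb S^{d-1}$. Every embedding $(f^*,g^*)$, in any dimension $d^*$, satisfies*

$$\mathcal J(f,g)\le\mathcal J(f^*,g^*)+\frac{2(\beta+1)}{d-1}.$$

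*Proof.* Let $z_1,\dots,z_{2N}$ be the embedded batch and $K$ its Gram matrix. Define $z_i^*$ and $K^*$ from $(f^*,g^*)$ on the same batch.

We can write $\mathcal J=\mathbb E\psi(K)$, where $\psi$ is a linear term plus two log-sum-exp terms. This function is convex, and $\|\nabla\psi\|_1=\kappa+1\le2$. Moreover, $\nabla^2\psi[E,E]\le\beta\sum_{ij}p_{ij}E_{ij}^2$ for probability weights $p_{ij}$ that depend only on $K$.

Let $\Xi$ be a $d\times d^*$ matrix of independent standard normals. For every input with embeddings $z$ and $z^*$, set $\dot z=(I-zz^T)\Xi z^*$, and move $z$ along the path $(z+t\dot z)/\|z+t\dot z\|$. For each fixed $\Xi$, this path is smooth and its derivatives are bounded uniformly over inputs. Local minimality gives $\mathcal J''(0)\ge0$.

At $t=0$,

$$\dot K_{ij}=\langle\dot z_i,z_j\rangle+\langle z_i,\dot z_j\rangle,\qquad\ddot K_{ij}=2\langle\dot z_i,\dot z_j\rangle-(\|\dot z_i\|^2+\|\dot z_j\|^2)K_{ij}.$$

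Thus $\mathbb E_\Xi\dot K_{ij}^2\le4$. Since $\mathbb E_\Xi\langle\dot z_i,\dot z_j\rangle=K^*_{ij}(d-2+K_{ij}^2)$, we also have

$$\mathbb E_\Xi\ddot K_{ij}=2(d-1)(K^*_{ij}-K_{ij})-2K^*_{ij}(1-K_{ij}^2).$$

Averaging $\mathcal J''(0)\ge0$ over $\Xi$ gives

$$0\le4\beta+4+2(d-1)\,\mathbb E\langle\nabla\psi(K),K^*-K\rangle .$$

By convexity, the last expectation is at most $\mathcal J(f^*,g^*)-\mathcal J(f,g)$. □

**Lemma A.6.** *Every embedding satisfies $R_N\ge s-2\sqrt h-2/\sqrt N$.*

*Proof.* Let $h_x^+=\mathbb E(\max_{j\ge2}\langle x,x_j\rangle)_+$. We first show that $h_x^+\le h_x+2/N$.

In a batch, let $n_i$ be the negative part of $\max_{j\ne i}\langle x_i,x_j\rangle$, and let $B=\{i:n_i>0\}$. Then

$$0\le\Big\|\sum_{i\in B}x_i\Big\|^2\le|B|-(|B|-1)\sum_in_i.$$

So $\sum_in_i\le2$ when $|B|\ge2$, and this bound is trivial otherwise. Exchangeability gives $\mathbb En_1\le2/N$, as claimed.

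Now fix the negatives $y_2,\dots,y_N$. Partition the sphere into $N-1$ cells according to the best-scoring negative. Let $p_i$ be the mass of cell $i$ under the law of $x$, and $m_i$ its conditional mean, ignoring cells of mass zero. The expected score of the hardest negative is at most $\sum_ip_i\|m_i\|$.

In a fresh batch, match $x$ with the first $x_j$, $j\ge2$, that lies in its cell, if there is one. This shows that

$$h_x^+\ge\sum_ip_i\pi_i\|m_i\|^2,\qquad\text{where }\pi_i=1-(1-p_i)^{N-1}\ge\frac{(N-1)p_i}{1+(N-1)p_i}.$$

We have $\sum_ip_i/\pi_i\le\sum_i\big(p_i+\frac1{N-1}\big)\le2$. By Cauchy–Schwarz, $\sum_ip_i\|m_i\|\le\sqrt{2h_x^+}$. Finally, $h_y\ge0$ gives $2h_x^+\le4h+4/N$. □

**Lemma A.7.** *For every $n\ge2$, every embedding satisfies $s\le\mathrm{ORE}(n)+h+C\sqrt{\log n/\log N}$.*

*Proof.* Apply Lemma A.3 to $y$ with $T=\frac18\log N$. Then

$$s\le\mathbb E\langle x,\bar y\rangle+\mathbb E\langle x,v\rangle+T^{-1/2}.$$

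For the first term, let $\bar x=\mathbb E[x\mid Y]$. Then

$$\mathbb E\langle x,\bar y\rangle=\mathbb E\langle\bar x,\bar y\rangle\le\tfrac12\mathbb E\|\bar x\|^2+\tfrac12\mathbb E\|\bar y\|^2=\tfrac12\mathbb E\langle x,\bar x\rangle+\tfrac12\mathbb E\langle y,\bar y\rangle .$$

Lemma A.1, with query $y$, gives $\mathbb E\langle y,\bar y\rangle\le h_y+2N^{-1/4}$. For each fixed $Y$, the posterior density of $x$ is the average of $\ell$ over the law of $y$ given $x$. By Jensen's inequality its second moment is no larger than that of $\ell$. So Lemma A.1 also gives $\mathbb E\langle x,\bar x\rangle\le h_x+2N^{-1/4}$.

For the second term, let $\tilde g(b)=\mathbb E[v\mid b]$. Appending a coordinate $0$ to $f$, and a coordinate $\sqrt{1-\|\tilde g\|^2}$ to $\tilde g$, gives an embedding whose mean positive score is $\mathbb E\langle x,v\rangle$. By Jensen's inequality, $\tilde g(b)$ satisfies the bound in Lemma A.3(3). Its hardest negative in a gallery of size $n$ therefore has mean score at most $\sqrt{32\log(\sqrt2n)/T}$. Hence

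$$\mathbb E\langle x,v\rangle\le\mathrm{ORE}(n)+\sqrt{32\log(\sqrt2n)/T}.$$

Adding the bounds proves the lemma. □

*Proof of Theorem 3.5.* Here $o(1)$ denotes a quantity that tends to zero as $Q\to\infty$ with $\kappa$ fixed, uniformly in everything else.

Let $d^*=\lceil\sqrt Q\log N\rceil$, which is at most $d$ for large $Q$. Inequality (5), with gallery size $N^Q$ and $\delta=1/Q$, gives

$$\mathrm{UA}(d^*)\ge\mathrm{ORE}(N^Q)-o(1).$$

By (3) and (16), every uniform embedding in dimension $d^*$ has $U_x,U_y=o(1)$. So some embedding in that dimension has $\mathcal J\le-\kappa\,\mathrm{ORE}(N^Q)+o(1)$.

A trained embedding exceeds this value by at most $o(1)$. For a local minimum this is Lemma A.5. For an embedding whose loss is within $1$ of the infimum, the excess is at most $1/\beta$. Using (16), we obtain

$$\kappa s-h\ge\kappa\,\mathrm{ORE}(N^Q)-o(1).\tag{17}$$

Lemma A.6 now gives

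$$R_N\ge\mathrm{ORE}(N^Q)+\frac h\kappa-2\sqrt h-o(1).\tag{18}$$

Since $h/\kappa-2\sqrt h\ge-\kappa$, this proves the bound with error $\kappa$.

Next combine (17) with Lemma A.7 for $n=N^{1/Q}\ge2$. The result is $(1-\kappa)h\le\kappa\Delta+o(1)$. Substituting into (18), and dropping $h/\kappa\ge0$, proves the other margin bound.

By (16), $\|\mathbb Ex-\mathbb Ey\|\le\sqrt{h_x}+\sqrt{h_y}\le2\sqrt h$, which proves the bound on the gap. Choose $Q$ so that all the $o(1)$ errors are at most $\epsilon$. □

### A.6 Proof of Theorem 3.6

**Part 1.** Fix $\epsilon>0$, and take $Q$ from Theorem 3.5. Its hypotheses hold for all large $N$. Since $\mathrm{ORE}$ is nonincreasing and nonnegative, it converges. Hence $\Delta\to0$ and $\mathrm{ORE}(N)-\mathrm{ORE}(N^Q)\to0$. We always have $R_N\le\mathrm{ORE}(N)$, and $\epsilon$ is arbitrary, so both claims follow.

**Part 2.** Choose a mismatch rate $\rho\in(1/\kappa,1)$. Let $a$ be uniform on $[0,1]$. With probability $1-\rho$ let $b=a$, and otherwise let $b$ be an independent uniform point.

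Taking $f=g$ uniform shows that $\mathrm{UA}(d)\ge1-\rho$ for every $d$. Letting $d\to\infty$ in the lower bound of (5) gives $\mathrm{ORE}(N)\ge1-\rho$ for every $N$.

For any embedding, put $q=\frac12(\|\mathbb Ex\|^2+\|\mathbb Ey\|^2)\le1$. Then $s\le1-\rho+\rho q$. Jensen's inequality gives $U_x\ge\beta^{-1}\log(N-1)+\|\mathbb Ex\|^2$, and similarly for $U_y$. Therefore

$$\mathcal J-\frac{\log(N-1)}\beta\ \ge\ q-\kappa s\ \ge\ -\kappa(1-\rho)-(\kappa\rho-1)q\ \ge\ 1-\kappa .$$

An embedding that sends all inputs to one point attains equality throughout. Conversely, since $\kappa\rho>1$, equality forces $q=1$ and then $s=1$. Thus $x$ and $y$ are almost surely the same constant vector. □
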